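# Personal Heads as Parity Checks: Near-Tight Generalization Thresholds for Personalized Federated Learning with Small Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for Personalized Federated Learning (PFL) do not depend on the size of the personal head. We ask how far they can be improved when the head is small. We study Partial Model Personalization on bounded smooth non-convex losses, with full participation, step sizes proportional to $1/\tau$ at iteration $\tau$, and a shared block of unrestricted dimension. Let $a$ and $b$ be the products of the step-size constant and the smoothness constant for the shared and personal blocks. Consider $m$ clients, heads of dimension $d$, and $N$ iterations. Assume that $m$, $d$, the number of local steps and the inverse spectral gap are at most a small power of $N$. We prove that the number of samples per client necessary and sufficient for a small worst-case generalization gap is, up to logarithmic factors,

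$$\Big(\frac{\sqrt D\,N^a}{m}\Big)^{\frac1{1+a}},\qquad D=d\ \text{ if } b\le a,\qquad D=md\ \text{ if } b>a .$$

The answer is the same for centralized and decentralized training. Its exponent depends only on the shared block. However, once $b>a$, one personal scalar per client reduces the gain from collaboration from $m$ to $\sqrt m$. In our lower bound the heads never read a training example. They amplify the parity checks of an error-correcting code, which lets the shared block memorize the data sooner.

## 1 Introduction

Partial Model Personalization splits each client's model into a shared block and a personal head (Collins et al., 2021; Pillutla et al., 2022). The head is usually much smaller than the shared block. One hopes that it has too few parameters to overfit, while the shared block benefits from the data of all clients.

The paper *Understanding the Stability-based Generalization of Personalized Federated Learning* (Anonymous) gives algorithm-dependent bounds for this method in centralized and decentralized form (C-PFL and D-PFL). Its exponent is set by the larger of the two block parameters $a$ and $b$. Its C-PFL bound has the same dependence on $m$ as the bound for FedAvg. The paper asks whether more advanced methods can improve these results.

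We answer this question for small heads. The exponent can be lowered to that of the shared block, however strongly the blocks are coupled. The dependence on $m$ cannot in general be kept, because a head that is too small to overfit can still help the shared block to overfit. Table 1 gives the comparison.

**Table 1:** Samples per client for a small constant generalization gap under full participation. The last two rows hold in the range (3).

| Algorithm | Samples per client | Remark |
|---|---|---|
| FedAvg (Sun et al., 2023) | $O\big((N^a/m)^{1/(1+a)}\big)$ | No heads |
| C-PFL (Anonymous) | $O\big((N^{a\vee b}/m)^{1/(1+a\vee b)}\big)$ | Claimed for every $d$; see Remark 3 |
| C-PFL, D-PFL, $b\le a$ | $\widetilde\Theta\big((N^a\sqrt d/m)^{1/(1+a)}\big)$ | This work |
| C-PFL, D-PFL, $b>a$ | $\widetilde\Theta\big((N^a\sqrt{d/m})^{1/(1+a)}\big)$ | This work |

Our contributions are the following.

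- **An upper bound with the exponent of the shared block.** It holds for all $m$, $d$ and local-step counts, and for every gossip matrix with a spectral gap. The topology enters only through an additive term.
- **A matching lower bound on the generalization gap itself.** In the range (3), we construct a loss on which every client overfits when the sample size is a polylogarithmic factor below the threshold.
- **A transition at $b=a$.** In the same range, the gain from $m$ clients changes from $m$ to $\sqrt m$ at this point, even for scalar heads.

## 2 Related Work

**Generalization for PFL.** Deng et al. (2020) and Mansour et al. (2020) bound the complexity of the whole hypothesis class. Chen et al. (2021) obtain minimax results under strong convexity. The closest work is Anonymous, whose algorithm and step sizes we study.

**Stability for generalization.** Hardt et al. (2016) introduced the non-convex analysis with steps proportional to $1/\tau$. Sun et al. (2023) extended it to FedAvg and its decentralized form. Le Bars et al. (2024) obtained graph-independent bounds for decentralized SGD, and Zhang et al. (2022) gave lower bounds on the stability of SGD. These works have no personal block. Tail bounds for stable algorithms (Feldman & Vondrák, 2019; Bousquet et al., 2020) contain a term linear in the logarithm of the inverse failure probability, and this term is necessary (Dewasurendra, 2026; Nguyen-Cung & Nguyen, 2026). A union bound over $D$ bits describing the heads would therefore cost a factor $D$. We obtain $\sqrt D$.

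**Ideas used in the proofs.** The upper bound combines mutual-information bounds and chaining (Xu & Raginsky, 2017; Asadi et al., 2018) with the nested sample partitions of Bousquet et al. (2020). Recording only the unstable coordinates is familiar from control under communication constraints (Tatikonda & Mitter, 2004). Lemma 1 combines Maurey's sampling (Pisier, 1981) with the chain-rule argument of correlation rounding (Raghavendra & Tan, 2012). The lower bound uses greedy codes (Gilbert, 1952) and syndromes as side information (Wyner, 1974). Coordinates indexed by datasets follow the hard instances of Feldman (2016) and Amir et al. (2021).

## 3 Problem Formulation

### 3.1 Problem Setup

Client $i\in[m]$ holds $S$ samples from a distribution $\mathcal D_i$ on a standard Borel space. All samples are independent. The client has a copy $u_i\in\mathbb R^{d_u}$ of the shared block and a head $v_i\in\mathbb R^d$, where $d\ge1$. All parameters start at zero. Round $t=0,\dots,T-1$ has three phases.

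1. For $\tau=tK+1,\dots,(t+1)K$, set $v_i\leftarrow v_i-\frac{\mu_v}{\tau}\nabla_vF(u_i,v_i;z)$.
2. For the same values of $\tau$, set $u_i\leftarrow u_i-\frac{\mu_u}{\tau}\nabla_uF(u_i,v_i;z)$.
3. Set $u_i\leftarrow\sum_lW_{il}u_l$.

Each step draws $z$ uniformly from the local dataset, independently across $\tau$. The first two phases may share their draws. We write $N=TK$.

**C-PFL and D-PFL.** The matrix $W$ is symmetric and stochastic, with $\lambda=\|W-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$. C-PFL with full participation is the case $\lambda=0$. Put $H=m\lambda/(1-\lambda)$.

### 3.2 Generalization Gap

Let $w_i=(u_i^T,v_i^T)$ be the output of client $i$, and let $f_i(w)=\mathbb E_{z\sim\mathcal D_i}F(w;z)$. The client's gap is

$$\varepsilon_i=f_i(w_i)-\frac1S\sum_{j=1}^SF(w_i;Z_{ij}).$$

Our bounds hold for every client, and hence also for the average over clients.

### 3.3 Basic Assumptions

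**Assumption 1 (Smoothness).** For each $z$, the gradient $\nabla_uF$ is $L_u$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$. The gradient $\nabla_vF$ is $L_v$-Lipschitz in $v$ and $L_{vu}$-Lipschitz in $u$.

**Assumption 2 (Bounded variance).** On each client, the two stochastic block gradients have variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 3 (Bounded Lipschitz loss).** We have $0\le F\le U$ and $\|\nabla F\|\le G$.

These assumptions follow Anonymous. We state smoothness per sample, as it is used in the proofs there. A global gradient bound already follows from boundedness and smoothness.

All the constants above, together with $\mu_u$ and $\mu_v$, are fixed and positive, except that $\sigma_v$ may be zero. The letters $c,C$ denote positive numbers depending only on them. The notation $\widetilde O,\widetilde\Theta$ also hides powers of $\log(2NmSd)$. Define

$$a=\mu_uL_u,\quad b=\mu_vL_v,\quad D=\begin{cases}d,&b\le a,\\ md,&b>a,\end{cases}\quad S^\star=\Big(\frac{\sqrt D\,N^a}{m}\Big)^{\frac1{1+a}}.\tag{1}$$

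## 4 Theoretical Analysis

### 4.1 Upper Bound for C-PFL and D-PFL

**Theorem 1 (Generalization with small heads).** *Under Assumptions 1 and 3, for all $m,d,d_u,S,K,T,W$ and every client $i$,*

$$\mathbb E|\varepsilon_i|\le\widetilde O\left(\frac{S^\star}{S}+\sqrt{\frac DS}+\frac{K+K^2H^2}{S}\right).\tag{2}$$

**Remark 1 (Comparison with the stability bound).** The cross-smoothness constants affect only the hidden factor in (2). When $b>a$, one may also enlarge $L_u$ until $a=b$ and apply the theorem with $D=d$. Thus, for fixed $d$, the full-participation C-PFL rate of Anonymous is valid up to logarithms and the additive terms in (2). Theorem 1 further shows that its exponent $b/(1+b)$ can be replaced by $a/(1+a)$, at the price of taking $D=md$.

### 4.2 Lower Bound for C-PFL and D-PFL

**Theorem 2 (Overfitting through parity checks).** *There are $\kappa,c,C>0$, depending only on the fixed constants, with the following property. Suppose that*

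$$N\ge C,\qquad \max\Big\{m,\ d,\ K,\ \frac1{1-\lambda}\Big\}\le N^\kappa,\tag{3}$$

*and that $1\le S\le S^\star/\log^9N$. Then there are a dimension $d_u$, a loss and distributions satisfying Assumptions 1–3 with $\sigma_v=0$ such that*

$$\Pr\big[\varepsilon_i\ge c\text{ for every }i\big]\ge1-2/N,\qquad \min_i\mathbb E\,\varepsilon_i\ge c/2 .$$

**Remark 2 (Mechanism).** Each training example leaves a small mark in its own shared coordinate, and these marks grow like $\tau^a$. A smooth loss can respond to the identity of the dataset only at the scale that separates one dataset from all others. Ordinarily this scale is the size of one mark. Given $D$ parity checks, two datasets differ either in $\widetilde\Omega(D)$ examples or in many checks. If the checks can be amplified faster than the marks, the separation increases by a factor $\widetilde\Omega(\sqrt D)$. When $b>a$, each client amplifies its own $d$ checks. When $b\le a$, all clients cooperate to amplify the same $d$ checks through the coupling between the blocks.

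**Remark 3 (The dependence on $D$ cannot be dropped).** With full participation and $\sigma_v=0$, optimizing inequality (7) of Anonymous gives $O\big(S^{-1}(N^a/m)^{1/(1+a)}\big)$. At $S=\lfloor S^\star/\log^9N\rfloor$, this is $\widetilde O(D^{-1/(2+2a)})$. It tends to zero if $D$ is a positive power of $N$, whereas Theorem 2 gives a constant gap. So that inequality does not bound the generalization error in general. It already fails for $d=1$, $a<b\le1$ and $m=\lfloor N^\kappa\rfloor$.

### 4.3 Sample Complexity and Early Stopping

**Corollary 1 (Sample complexity).** *Fix a sufficiently small $\epsilon>0$. Let $S_\epsilon$ be the least integer such that $\max_i\mathbb E|\varepsilon_i|\le\epsilon$ for every $S\ge S_\epsilon$ and every instance satisfying Assumptions 1–3. If (3) holds with $\kappa$ sufficiently small, then $S_\epsilon=\widetilde\Theta(S^\star)$.*

*Proof.* For small $\kappa$ and large $N$, we have $D+K+K^2H^2\le S^\star$. Apply Theorems 1 and 2. ∎

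**Remark 4 (Stopping time and topology).** Solving $S^\star=S$ gives $N=S(mS/\sqrt D)^{1/a}$. Within (3), this is where worst-case overfitting begins, up to logarithms. For scalar heads it equals $S(mS)^{1/a}$ when $b\le a$, and $S(\sqrt m\,S)^{1/a}$ when $b>a$. The same threshold holds for a server and for every gossip matrix allowed by (3).

## 5 Conclusion

In the range (3), small heads leave the worst-case sample-complexity exponent of the shared block unchanged. They cost a factor $\sqrt D$ inside the threshold, and this cost is unavoidable.

**Limitation.** The results assume full participation and steps proportional to $1/\tau$. We have not optimized $\kappa$, which may be very small when $b$ is slightly above $a$. Tightness is proved for the sample size needed for a constant gap, not for every value of the gap or for the additive terms in (2). The hard instance is artificial, and its shared dimension is exponentially large. We make no claim about optimization error.

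# Supplementary Material

## A Preliminary Lemmas

We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 1 (Synthetic subsample).** *Let $Z=(Z_j)_{j\in J}$ have independent coordinates, let $I(M;Z)<\infty$, and let $q\ge2$ be an integer. There is a random variable $M'$ extending $M$ such that*

$$I(M';Z)\le\Big(1+\frac1{q-1}\Big)I(M;Z)$$

*and the following holds. For any vector-valued functions $g_j$ with $\|g_j\|\le c_j$, some function $\hat Y$ of $M'$ satisfies*

$$\Big\|\hat Y-\sum_jg_j(M,Z_j)\Big\|_2\le3\Big(q\sum_jc_j^2\Big)^{1/2}.$$

*The same $M'$ serves all choices of the functions $g_j$.*

*Proof.* Choose a uniform coloring $\chi:J\to[q]$, independent of $(M,Z)$. Let $Z^{(k)}$ be the coordinates of color $k$. Using fresh randomness, draw $Z'$ from the conditional law of $Z^{(1)}$ given $(M,\chi,Z^{(2)})$. Put $M'=(M,\chi,Z')$. Then

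$$I(M';Z)=I(M;Z)+I(Z^{(1)};Z^{(2)}\mid M,\chi).$$

For a fixed coloring, independence and the chain rule give

$$\sum_{k=2}^qI(Z^{(k)};Z^{(1)}\mid M)\le\sum_kI(Z^{(k)};M,Z^{(<k)})=\sum_kI(Z^{(k)};M\mid Z^{(<k)})=I(Z;M).$$

After averaging over $\chi$, the $q-1$ terms on the left are equal. This proves the information bound.

Let $Y=\sum_jg_j(M,Z_j)$ and $Y_k=q\sum_{\chi(j)=k}g_j(M,Z_j)$. Averaging over the colors gives $\|Y_k-Y\|_2^2\le q\sum_jc_j^2$. Set $\hat Y=q\sum_{\chi(j)=1}g_j(M,Z_j')$. The pairs $(\hat Y,Y_2)$ and $(Y_1,Y_2)$ have the same law. Hence $\|\hat Y-Y\|_2\le\|Y_1-Y_2\|_2+\|Y_2-Y\|_2$, which proves the error bound. ∎

For a set $J$ of samples of client $i$, put $\Gamma_J(w)=\sum_{j\in J}\big(f_i(w)-F(w;Z_{ij})\big)$. Let $Z_J$ denote these samples and $Z_{-J}$ all other samples of all clients.

**Lemma 2 (Decoupling).** *If $I(w,w';Z_J\mid Z_{-J})\le B$ with $B\ge1$, then*

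$$\mathbb E|\Gamma_J(w)|\le C\sqrt{|J|B},\qquad \mathbb E|\Gamma_J(w)-\Gamma_J(w')|\le C\sqrt{|J|B}\,\|w-w'\|_2 .$$

*Proof.* Set $Y=(\Gamma_J(w)-\Gamma_J(w'))/(G\sqrt{|J|}\,\|w-w'\|)$, with $Y=0$ when $w=w'$. For fixed $w,w'$, Hoeffding's lemma shows that $Y$ is 1-subgaussian, so $\mathbb Ee^{Y^2/4}\le\sqrt2$. For random $w,w'$, the Donsker–Varadhan inequality, applied conditionally on $Z_{-J}$, gives $\mathbb EY^2\le4(B+\log\sqrt2)$. Cauchy–Schwarz proves the second bound. For the first, use $Y=\Gamma_J(w)/(U\sqrt{|J|})$. ∎

## B Upper Bound

Fix the indices drawn by all steps. Let $\Lambda=\lceil C_0+\log(NmSd)\rceil$, where $C_0$ is a sufficiently large constant. Put

$$\bar a=a+1/\Lambda,\qquad t_0=\lceil\Lambda^3(1+KH^2)\rceil,\qquad\zeta=1/(ST^a).$$

We will use $T^{\bar a}\le eT^a$, $H\le t_0/\Lambda^3$, and $|(W^k)_{ll'}-1/m|\le\lambda^k$ for $k\ge1$. Assume for now that $T>t_0$.

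**Records.** The checkpoints are $T$ and the rounds below $T$ obtained from $t_0$ by iterating $t\mapsto\lfloor(1+\Lambda^{-2})t\rfloor$. There are $O(\Lambda^3)$ of them. All iterates have norm $O(\Lambda)$. The *record* of a client lists its true head at each checkpoint, rounded to a $\zeta$-net of the corresponding ball. A record has at most $\exp(Cd\Lambda^4)$ possible values.

**Replays.** Let $x=(x_l^t)_{l\in[m],\,t_0\le t\le T}$ be any random path of shared vectors. Rerun client $l$ from round $t_0$ on its own samples, but start each round $s$ from $x_l^s$. We use two versions.

- In the first, the head starts from its true value at $t_0$ and evolves freely. Let $Q_l^s(x)$ be the local change of the shared vector in round $s$.
- In the second, the head is overwritten by its recorded value at each checkpoint. Let $P_l^s(x)$ be the corresponding change.

The true changes are $\Delta=Q(u)$, where $u$ is the true path. Define

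$$E_t(x)=\max_l\|x_l^t-u_l^t\|_2,\qquad\mathcal E(x)=\sum_{t=t_0}^Tt^{-\bar a-1}E_t(x),\qquad[\![R]\!]=\sum_{s=t_0}^{T-1}s^{-\bar a}\max_l\|R_l^s\|_2 .$$

**Lemma 3 (Replay errors).** *We have $[\![P(x)-\Delta]\!]\le(a+C\Lambda^{-2})\mathcal E(x)+C\zeta$. If $b\le a$, then also $[\![Q(x)-\Delta]\!]\le C\Lambda\,\mathcal E(x)$.*

*Proof.* The sum of $1/\tau$ over round $s$ is at most $\log(1+1/s)$. Let $V_s^-$ and $V_s$ be the $L^2$ errors of a replayed head before and after the personal phase. Assumption 1 and Minkowski's inequality give

$$V_s\le(1+1/s)^b(V_s^-+CE_s/s).$$

In each shared step, the error in the shared vector plus $(L_{uv}/L_u)V_s$ grows by a factor at most $1+a/\tau$. Summing the gradient differences, the error in the round's change is at most

$$\big((1+1/s)^a-1\big)(E_s+CV_s)\le\frac{a+C/s}{s}(E_s+CV_s).\tag{4}$$

With checkpoints, $V_s\le C\zeta+C\sum E_{s'}/s'$, where the sum is over $s'\ge t_0$ with $s'\le s\le(1+\Lambda^{-2})s'$. Each $s'$ occurs for at most $2s'\Lambda^{-2}$ values of $s$. Therefore $\sum_ss^{-\bar a-1}V_s\le C\zeta+C\Lambda^{-2}\mathcal E$.

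Without checkpoints, $V_s\le C\sum_{s'\le s}(s/s')^bE_{s'}/s'$. If $b\le a$, then $s^{-\bar a-1}(s/s')^b/s'\le(s')^{-\bar a-1}/s$. Therefore $\sum_ss^{-\bar a-1}V_s\le C\Lambda\mathcal E$.

Substituting these two estimates into (4) proves the lemma. ∎

Now fix a client $i$. Let $e$ range over its gradient steps in rounds $t(e)\ge t_0$, and let $\eta_e$ be the step size. For a sample $j$, define

$$p_j=\sum_{e\text{ uses }j}\eta_e\,t(e)^{-a},\qquad\beta_j=\frac{T^ap_j}{m}+\sum_{e\text{ uses }j}\lambda^{T-t(e)}\eta_e .$$

Write $p_J$ and $\beta_J$ for the Euclidean norms of $(p_j)_{j\in J}$ and $(\beta_j)_{j\in J}$.

**Lemma 4 (Compression).** *Let $J$ be a set of samples of client $i$, none of which is used before round $t_0$. There is a random $\hat w_J$ with*

$$I(\hat w_J;Z_J\mid Z_{-J})\le B:=CD\Lambda^{12},\qquad\|\hat w_J-w_i\|_2\le C\Lambda^5(\beta_J+1/S).$$

*Proof.* If $T\le t_0$, the output does not depend on $Z_J$, and we take $\hat w_J=w_i$. Otherwise, condition on $Z_{-J}$. All bounds below are uniform in its value.

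We build a transcript $M$ and compute the estimate from it. Initially $M$ contains all records if $b>a$, and only the record of client $i$ if $b\le a$. The state at round $t_0$ is known. So, for a known path $x$ and $l\ne i$, we can compute $Q_l(x)$. We can also compute $P_l(x)$ once the record of $l$ is in $M$.

Starting from $x=0$, each *pass* replaces $x$ by an estimate $x^+$ of

$$\Phi(x)^t=W^{t-t_0}u^{t_0}+\sum_{s=t_0}^{t-1}W^{t-s}P^s(x).$$

The true path satisfies the same formula with $\Delta$ in place of $P(x)$. Since $W$ is stochastic and $\sum_{t>s}t^{-\bar a-1}\le s^{-\bar a}/\bar a$,

$$\mathcal E(\Phi(x))\le[\![P(x)-\Delta]\!]/\bar a,\qquad E_T(\Phi(x))\le eT^a[\![P(x)-\Delta]\!].\tag{5}$$

To *estimate* a sum over steps of client $i$, we group its terms by sample. Terms from samples outside $J$ are computed exactly. We apply Lemma 1 to the rest and extend $M$. The value of $q$ is fixed at the end of the proof.

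*Step 1: the evaluation points of client $i$.* In the replay $P_i(x)$, step $e$ evaluates a gradient at the point

$$w_e=w_e^0+\sum_{f\prec e}g_f(w_f).$$

Here $w_e^0$ consists of $x_i^{t(e)}$ and the last recorded head. The vector $g_f(w)$ is the update made by step $f$ at $w$, padded with zeros in the other block. The relation $f\prec e$ covers the earlier personal steps since the last checkpoint and the earlier shared steps in the same round. Thus $\sum_{f\prec e}\eta_f\le C\Lambda^{-2}$.

Start from $\hat w_e=w_e^0$. Repeatedly replace every $\hat w_e$ by $w_e^0$ plus an estimate of $\sum_{f\prec e}g_f(\hat w_f)$. One use of Lemma 1 serves all $e$. The contribution of sample $j$ has norm at most $Gt(e)^ap_j$. Hence

$$\rho=\max_et(e)^{-a}\|\hat w_e-w_e\|_2$$

is replaced by at most $\rho/2+C\sqrt q\,p_J$. Initially $\rho\le C$. After $O(\Lambda)$ repetitions, $\rho\le C(\sqrt q\,p_J+\zeta)$.

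*Step 2: the contribution of client $i$.* Its contribution to $\Phi(x)_l^t$ is the shared block of $\sum_e(W^{t-t(e)})_{li}\,g_e(w_e)$, summed over shared steps with $t(e)<t$. Replace $w_e$ by $\hat w_e$ and estimate the sum. The replacement costs at most

$$C\rho\sum_{s=t_0}^{t-1}(1/m+\lambda^{t-s})s^{a-1}\le C\rho\,t^a/m .$$

The estimation costs at most

$$C\sqrt q\Big(\sum_{j\in J}\big(t^ap_j/m+n_j(t)\big)^2\Big)^{1/2},\qquad n_j(t)=\sum_{\substack{e\text{ uses }j\\t(e)<t}}\lambda^{t-t(e)}\eta_e .$$

At $t=T$, these two errors total at most $C(\sqrt q\,\beta_J+1/S)$.

To bound their contribution to $\mathcal E$, let $t_j$ be the first round using sample $j$, with $t_j=\infty$ if there is none. A round uses at most $2K$ samples, so $\sum_{j\in J}t_j^{-2}\le4K/t_0$. By Cauchy–Schwarz,

$$\sum_tt^{-\bar a-1}\sum_{j\in J}n_j(t)\le\frac Hm\sum_{j\in J}\frac{p_j}{t_j}\le\frac Hm\,p_J\sqrt{4K/t_0}\le\frac{2p_J}m .$$

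Also $\sum_tt^{a-\bar a-1}\le C\Lambda$. Thus this step adds at most $C\Lambda(\sqrt q\,p_J/m+\zeta)$ to $\mathcal E$.

*Step 3: the other clients.* If $b>a$ or $m=1$, their contribution is known exactly. Otherwise, draw a fresh panel of $\Lambda^6$ independent uniform clients from $[m]\setminus\{i\}$. Add the panel and its records to $M$. Write $P=Q+(P-Q)$ and compute the contribution of $Q$ exactly. Replace

$$\sum_{l'\ne i}(W^{t-s})_{ll'}(P-Q)_{l'}^s$$

by $(m-1)/m$ times the panel average of $(P-Q)^s$.

Put $y_s=\max_l\|(P-Q)_l^s\|_2$. Replacing the weights by $1/m$ costs at most $\min\{2,m\lambda^{t-s}\}y_s$. Sampling the panel costs at most $\Lambda^{-3}y_s$. By Lemma 3, $[\![P-Q]\!]\le C\Lambda\mathcal E(x)+C\zeta$. Hence this step adds at most

$$(H/t_0+C\Lambda^{-3})[\![P-Q]\!]\le C\Lambda^{-2}\mathcal E(x)+C\zeta$$

to $\mathcal E$. It adds at most $CT^a(\Lambda\mathcal E(x)+\zeta)$ to $E_T$.

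*Step 4: iteration and information.* Combining (5), Lemma 3 and Steps 2–3 gives

$$\mathcal E(x^+)\le(1-c/\Lambda)\mathcal E(x)+C\Lambda(\sqrt q\,p_J/m+\zeta),$$
$$E_T(x^+)\le C\Lambda T^a\mathcal E(x)+C(\sqrt q\,\beta_J+1/S).$$

Initially $\mathcal E\le C\Lambda$. After $O(\Lambda^2)$ passes, $\mathcal E\le C\Lambda^2(\sqrt q\,p_J/m+\zeta)$. One further pass gives $E_T\le C\Lambda^3(\sqrt q\,\beta_J+1/S)$. Let $\hat w_J$ consist of the resulting $x_i^T$ and the recorded final head of client $i$.

Lemma 1 is used $O(\Lambda^3)$ times, and this count does not depend on $q$. Choose $q=O(\Lambda^3)$ larger than the count. This gives the claimed error. All uses of Lemma 1 together multiply the information by at most $e$, and each record adds at most $Cd\Lambda^4$. There are $m$ records when $b>a$, and $O(\Lambda^8)$ when $b\le a$. This gives the claimed information bound. ∎

**Main Proof for Theorem 1.** At most $2Kt_0$ samples of client $i$ are used before round $t_0$. Bound the contribution of each of them to $S|\varepsilon_i|$ by $U$. Do the same for each sample with $\sqrt B\beta_j>1$.

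Partition the remaining samples into $O(\Lambda)$ classes: one class with $\beta_j\le1/S$, and dyadic ranges above $1/S$. Each class $\mathcal C$ has a number $\beta\ge1/S$ with $\beta_j\le\beta\le2\beta_j+1/S$ for all $j\in\mathcal C$.

Halve $\mathcal C$ recursively to obtain a binary tree of depth $O(\Lambda)$. The parent $J^+$ of a node $J$ has size at most $3|J|$. Construct the estimates $\hat w_J$ independently given the data. Telescoping gives

$$\Gamma_{\mathcal C}(w_i)=\Gamma_{\mathcal C}(\hat w_{\mathcal C})+\sum_{J\ne\mathcal C}\big[\Gamma_J(\hat w_J)-\Gamma_J(\hat w_{J^+})\big]+\sum_{j\in\mathcal C}\big[\Gamma_{\{j\}}(w_i)-\Gamma_{\{j\}}(\hat w_{\{j\}})\big].$$

By the chain rule,

$$I(\hat w_{J^+};Z_J\mid Z_{-J})\le I(\hat w_{J^+};Z_{J^+}\mid Z_{-J^+})\le B.$$

Conditional independence therefore bounds the information in the pair $(\hat w_J,\hat w_{J^+})$ by $2B$. By Lemmas 2 and 4, the term indexed by $J$ has expected absolute value at most $C\Lambda^5\sqrt B\,\beta|J|$. Each leaf term has expected absolute value at most $C\Lambda^5\beta$, by the Lipschitz bound. The root contributes at most $C\sqrt{SB}$. Summing over nodes and classes,

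$$S\,\mathbb E|\varepsilon_i|\le\widetilde O\Big(Kt_0+\sqrt{SB}+\sum_j\min\{1,\sqrt B\beta_j\}\Big).$$

It remains to bound the last sum. We have $\sum_e\lambda^{T-t(e)}\eta_e\le CH/(mt_0)\le C$. A step with iteration number $\tau$ satisfies $T/t(e)\le2N/\tau$. Since $\min\{1,\cdot\}$ is subadditive, the sum is at most

$$C\sqrt B+2\int_0^\infty\min\Big\{1,\frac{C\sqrt B\,N^a}{m\tau^{1+a}}\Big\}\,d\tau=\widetilde O(\sqrt D+S^\star).$$

The bound is uniform in the drawn indices. Averaging over them proves (2). ∎

## C Lower Bound

In this appendix $\Lambda=\log N$, and $N$ is sufficiently large. Put $k=S^\star/\Lambda^7$, so that $S\le k/\Lambda^2$. For small $\kappa$, we have $N^{a/(2+2a)}\le k\le N$. We may therefore make $m$, $d$, $K$, $1/(1-\lambda)$ and $\Lambda$ smaller than any prescribed positive power of $k$. All limits below use this choice. Set

$$\nu=\Lambda^{-2},\quad\delta=\frac{\nu\mu_u}{4mk},\quad\delta'=\frac\delta{\sqrt d},\quad\theta=\nu\delta k^{1/4},\quad\bar\theta=k^{-2/3},\quad r=\Big\lceil\frac D{80\Lambda}\Big\rceil,\quad R=\theta\sqrt r .$$

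Then $\theta\le k^{-3/4}$ and $R\le1$. Let $\gamma=\frac14\min\{L_u,L_v,L_{uv},L_{vu}\}$, and let $\rho\le1$ be a small positive constant.

The sample space is $\mathcal Z=[m]\times[N^4]$, and $\mathcal D_i$ is uniform on $\{i\}\times[N^4]$. Let $\mathcal A$ be the family of subsets of $\mathcal Z$ with exactly $S$ points from each client.

**Lemma 5 (Parity checks).** *There is a map $\phi:\mathcal A\to\{\pm1\}^D$ such that $\phi(A)$ and $\phi(A')$ differ in at least $D/4$ positions whenever $0<|A\setminus A'|<r$.*

*Proof.* Assign the words one at a time. Each $A$ has at most $|\mathcal Z|^{2(r-1)}\le e^{10(r-1)\Lambda}<e^{D/8}$ such neighbors. By Hoeffding's inequality, each neighbor excludes at most a fraction $e^{-D/8}$ of all words. So some word is always available. ∎

**Variables.** Write $u=(x,y,h)\in\mathbb R^{\mathcal Z}\times\mathbb R^D\times\mathbb R^{\mathcal A}$. The block $x$ marks examples, $y$ stores checks, and $h$ names the dataset. Coordinate $l$ of client $i$'s head is paired with $y_{\pi(i,l)}$. If $b>a$, let $\pi$ be a bijection from $[m]\times[d]$ to $[D]$. If $b\le a$, let $\pi(i,l)=l$.

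**Truncations.** For $\alpha>0$, define

$$\omega(t)=\int_0^t\min\{1,(1-\tfrac14\log s)_+\}\,ds,\qquad\psi_\alpha(w)=\tfrac12\alpha^2\omega(\|w\|^2/\alpha^2),$$
$$s_\alpha(t)=\int_0^t\min\{1,(2-|s|/\alpha)_+\}\,ds,\qquad\Omega(x)=\tfrac12\rho^2\,\omega\Big(\frac2{\rho^2}\sum_z\psi_{\bar\theta}(x_z)\Big).$$

The function $\omega$ is concave, equals the identity on $[0,1]$, and is constant beyond $e^4$. It satisfies $-\frac12\le2t\omega''(t)\le0$. Here and below, second derivatives are understood almost everywhere; all functions used have Lipschitz gradients.

It follows that $\psi_\alpha(w)=\|w\|^2/2$ for $\|w\|\le\alpha$, and that $\psi_\alpha$ is constant for $\|w\|\ge e^2\alpha$. Its Hessian has eigenvalues in $[-\frac12,1]$. The function $s_\alpha$ is odd and equals the identity on $[-\alpha,\alpha]$. It satisfies $|s_\alpha|\le2\alpha$, $0\le s_\alpha'\le1$ and $|s_\alpha''|\le1/\alpha$.

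**Gates.** For $A\in\mathcal A$, define the closed convex sets

$$B_A=\{x:x_z\ge\delta\text{ on }A,\ x_z=0\text{ off }A\},$$
$$\tilde B_A=\{(x,y):x_z\ge\theta\text{ on }A,\ x_z=0\text{ off }A,\ \phi_l(A)y_l\ge\theta\text{ for all }l\}.$$

Put

$$\chi_A(x)=\Big(1-\frac{9\,\mathrm{dist}(x,B_A)^2}{\delta^2}\Big)_+^2,\qquad\tilde\chi_A(x,y)=\Big(1-\frac{9\,\mathrm{dist}((x,y),\tilde B_A)^2}{R^2}\Big)_+^2 .$$

Suppose that $x$ vanishes off $A$ and that $\phi_l(A)y_l\ge0$ for all $l$. Then, for $A'\ne A$,

$$\mathrm{dist}(x,B_{A'})\ge\delta,\qquad\mathrm{dist}((x,y),\tilde B_{A'})\ge R.\tag{6}$$

For the first bound, use any point of $A'\setminus A$. For the second, Lemma 5 shows that either $|A'\setminus A|\ge r$, or the two words differ in at least $\lceil D/4\rceil\ge r$ positions. In both cases, $r$ coordinates miss their constraints by at least $\theta$. In particular, the gates within each family have disjoint supports.

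**The loss.** Let $\Pi_z$ keep the coordinates $h_A$ with $z\in A$ and set the others to zero. For $z=(i,j)$, put $F=U/2-\Psi$, where

$$\begin{aligned}
\Psi(u,v;z)={}&\nu s_1(x_z)+\nu\sum_A\chi_A(x)\sum_{l\le d}\delta's_{\delta'}\big(\phi_{\pi(i,l)}(A)v_l\big)+\nu\sum_A\tilde\chi_A(x,y)\,R\,s_R(h_A)\\
&+(1-\Lambda^{-1})\Big[L_u\Omega(x)+L_u\sum_{l\le D}\psi_{\bar\theta}(y_l)+L_v\sum_{l\le d}\psi_{\bar\theta}(v_l)+L_u\psi_\rho(\Pi_zh)\Big]\\
&+\gamma\sum_{l\le d}s_{e^2\bar\theta}(y_{\pi(i,l)})\,s_{e^2\bar\theta}(v_l).
\end{aligned}$$

The first line writes the marks, the checks and the dataset's name. The second line amplifies them. The third line couples the heads to $y$.

**Lemma 6 (Admissibility).** *For a sufficiently small constant $\rho$, this loss satisfies Assumptions 1–3 with $\sigma_v=0$.*

*Proof.* The squared distance to a closed convex set has a 2-Lipschitz gradient. Thus a gate at scale $\alpha\in\{\delta,R\}$ has gradient $O(1/\alpha)$ and Hessian $O(1/\alpha^2)$. The function multiplying it has value $O(\alpha^2)$, gradient $O(\alpha)$ and Hessian $O(1)$. Since the supports are disjoint, the first line has value, gradient and Hessian $O(\nu)$.

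Next, put $V=2\sum_z\psi_{\bar\theta}(x_z)$ and $g_z=\psi_{\bar\theta}'(x_z)$. Concavity gives $t\omega'(t)\le\omega(t)$, so $\|g\|^2\le V$. We have

$$\nabla^2\Omega=\omega'(V/\rho^2)\,\mathrm{diag}\big(\psi_{\bar\theta}''(x_z)\big)+2\omega''(V/\rho^2)\,gg^\top/\rho^2 .$$

The two terms have eigenvalues in $[-\frac12,1]$ and $[-\frac12,0]$. Hence $\|\nabla^2\Omega\|\le1$. Also $\|\nabla\Omega\|\le e^2\rho$.

The third line has mixed Hessian of norm at most $\gamma$. Its $yy$ and $vv$ Hessians are diagonal, with entries at most $2\gamma$ in absolute value. Such an entry is nonzero only when the corresponding coordinate exceeds $e^2\bar\theta$ in absolute value, where $\psi_{\bar\theta}''=0$. Therefore the last two lines together have Hessian blocks bounded by $(1-\Lambda^{-1})L_u$, $(1-\Lambda^{-1})L_v$ and $\gamma$. Adding $O(\nu)=O(\Lambda^{-2})$ proves Assumption 1.

Finally, $D\bar\theta^2\to0$, so $|\Psi|+\|\nabla\Psi\|\le C\rho+o(1)$. Choose $\rho$ so that this is at most $\min\{U/2,G,\sigma_u\}$. The gradient in $v$ depends on $z$ only through the client index, so $\sigma_v=0$. ∎

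Suppose that the training samples are distinct, and let $A\in\mathcal A$ be the training set. Call a state of client $i$ *aligned* if:

- $x\ge0$, and $x$ vanishes off $A$;
- $\phi_l(A)y_l\ge0$ and $\phi_{\pi(i,l)}(A)v_l\ge0$ for all $l$;
- $h_A\ge0$, and all other coordinates of $h$ vanish.

The absolute values of the coordinates are called *amplitudes*.

**Lemma 7 (Monotonicity).** *All iterates are aligned. In every local step, each term of $\Psi$ makes a nonnegative contribution to each amplitude. Averaging preserves the sum of a shared amplitude over clients and does not decrease its minimum.*

*Proof.* The initial state is aligned. At an aligned state, (6) shows that the gates indexed by $A'\ne A$ vanish in a neighborhood. The gradient of either gate indexed by $A$ points toward the projection onto its set. It therefore increases deficient amplitudes and changes nothing else. The functions multiplying these gates are nonnegative.

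Every remaining derivative has the sign prescribed by alignment, by the formulas for $\psi_\alpha$, $s_\alpha$ and $\Omega$. Here we use that a training point belongs to $A$, so $\Pi_zh=h$. The statements about averaging hold because $W$ is doubly stochastic. ∎

On aligned states, $2\sum_z\psi_{\bar\theta}(x_z)\le e^4mS\bar\theta^2\le\rho^2$. Thus the outer truncation in $\Omega$ is inactive.

**Main Proof for Theorem 2.** Let $t_1=\lceil k/K\rceil$, so that $k\le t_1K\le2k$. Consider the event that all samples are distinct and each is drawn in a shared step during the first $t_1$ rounds. Its failure probability is at most

$$mS^2/N^4+mSe^{-k/S}\le2/N.$$

We work on this event. By Lemma 7, we may ignore any terms of $\Psi$ when bounding an amplitude from below. We use three consequences.

- **Writing.** The sum of $1/\tau$ between rounds $t\ge1$ and $2t$ is at least $1/2$.
- **Growth.** Between rounds $1\le t<t'\le T$, the second line of $\Psi$ raises the minimum over clients of an amplitude from $\xi$ to at least $\min\{\text{cap},c\xi(t'/t)^p\}$. For $x$ and $h_A$ we have $p=a$, and for heads $p=b$. The cap is $\rho$ for $h_A$ and $\bar\theta$ otherwise. Indeed, below the cap each step multiplies the amplitude by at least $1+(1-\Lambda^{-1})p/\tau$, and $(t'/t)^{1/\Lambda}\le e$.
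- **Spreading.** We have $\lambda^{t_1}\le1/(2m)$, so all entries of $W^{t_1}$ are at least $1/(2m)$. If a shared amplitude sums to $\xi$ over clients, then $t_1$ rounds later every client has at least $\xi/(2m)$.

Put $X=\lceil k^{1/(4a)}\rceil$ and $t_2=4t_1X$. Since $N^a\ge k^{1+a}/\sqrt d$ and $t_2K\le Ck^{1+1/(4a)}$, we have $T/t_2\to\infty$. So the following stages fit within $T$ rounds.

*Stage 1: writing the marks and checks.* A shared step on $z$ during the first $t_1$ rounds brings its local mark to at least $\nu\mu_u/(2k)$. By spreading, all clients have $x\in B_A$ from round $2t_1$ onward. Thus $\chi_A=1$. Each personal step then adds at least $\mu_v\nu\delta'/\tau$ to every head amplitude below $\delta'$. By round $4t_1$, all head amplitudes are at least $c\nu\delta'$.

*Stage 2: amplification.* By round $t_2$, growth gives $x_z\ge\min\{\bar\theta,c\delta X^a\}\ge\theta$ for all $z\in A$, on every client. We claim that all $y$-amplitudes are at least $\theta$ by round $3t_2$.

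First suppose that $b>a$. At round $t_2$, every head amplitude is at least

$$\xi=\min\{\bar\theta,c\nu\delta'X^b\}.$$

Each shared step of client $i$ adds at least $\gamma\mu_u\xi/\tau$ to the amplitude of $y_{\pi(i,l)}$, unless that amplitude already exceeds $\bar\theta$. So its sum over clients is at least $c\xi$ by round $2t_2$. By spreading, every client has at least $c\xi/m$ by round $3t_2$. This exceeds $\theta$, because

$$\frac{\bar\theta}{m\theta}\ge\frac{k^{1/12}}m\to\infty,\qquad\frac{\nu\delta'X^b}{m\theta}\ge\frac{k^{(b-a)/(4a)}}{m\sqrt d}\to\infty .$$

Now suppose that $b\le a$. Every client drives every coordinate of $y$, so all $y$-amplitudes are at least $c\nu\delta'$ by round $8t_1$. Choose a constant $\alpha\in(0,1]$ with $\alpha(a+\gamma\mu_u)\le\gamma\mu_v$. Put $p=a+\gamma\mu_u\alpha/2$, which exceeds $a$.

Assume that, at the start of round $t$, all $y$-amplitudes are at least $\xi\le\bar\theta$ and all head amplitudes are at least $\alpha\xi$. While a head amplitude is below $\bar\theta$, a personal step adds at least

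$$\gamma\mu_v\xi/\tau\ge\alpha p\xi/\tau .$$

While a $y$-amplitude is below $\bar\theta$, a shared step adds at least

$$\big((1-\Lambda^{-1})a+\gamma\mu_u\alpha\big)\xi/\tau\ge p\xi/\tau .$$

The assumption therefore holds at the next round with $\min\{\bar\theta,(1+p/(t+1))\xi\}$ in place of $\xi$. Iterating from $8t_1$ to $2t_2$ gives $y$-amplitudes of at least $\min\{\bar\theta,c\nu\delta'X^p\}$. This exceeds $\theta$, since $k^{(p-a)/(4a)}/\sqrt d\to\infty$. The claim follows in both cases.

*Stage 3: naming the dataset.* From round $3t_2$ onward, all clients have $(x,y)\in\tilde B_A$, so $\tilde\chi_A=1$. Writing gives $h_A\ge c\nu R$ by round $6t_2$. Growth then gives the final bound

$$h_A\ge\min\{\rho,\ c\nu R(T/t_2)^a\}.$$

By the definitions of the parameters,

$$\nu R\Big(\frac T{t_2}\Big)^a\ge c\,\frac{\nu^3k^{1/4}}{mk}\sqrt{\frac D\Lambda}\,\frac{N^a}{k^{a+1/4}}=c\Lambda^{-13/2}\Big(\frac{S^\star}k\Big)^{1+a}\ge c\Lambda^{1/2}\to\infty .$$

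Hence $h_A\ge\rho$ on every client.

*Stage 4: the gap.* Within a client, only the terms $\nu s_1(x_z)$ and $(1-\Lambda^{-1})L_u\psi_\rho(\Pi_zh)$ depend on the example. At the output, both vanish for $z\notin A$. For $z\in A$, their sum is at least $L_u\rho^2/4$. Therefore every client has

$$\varepsilon_i\ge(1-S/N^4)\,L_u\rho^2/4\ge L_u\rho^2/8 .$$

This holds with probability at least $1-2/N$. On the complementary event, $\varepsilon_i\ge-U$. The bound in expectation follows for large $N$. ∎
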